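# Robust Best Point Selection in a Number of Rounds Independent of the Database Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive query looks for a user's favorite point in a database by asking for pairwise comparisons. Chen and Wong made such queries tolerate persistent errors. Their algorithms stop once at most $l$ points can be best under a utility function that contradicts at most $k=\lfloor (l-1)/2\rfloor$ answers. For $n$ points and error rate $\theta$, they reach this condition in $O(l/\theta+n)$ expected rounds, provided that $l=O(\sqrt n)$. We show that on every $d$-dimensional dataset the same condition can be reached in
$$\frac{k+O\big(d\log(k+2)+d^5\log d\big)}{\theta}$$
expected rounds. This bound does not depend on $n$, does not require $l=O(\sqrt n)$, and allows every $k\le l-2$. A lower bound in dimension three shows that its leading constant is optimal. We also determine the round complexity up to a constant factor whenever $n\ge 2l$, both in each fixed dimension $d\ge3$ and in unrestricted dimension.

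## 1 INTRODUCTION

A database may hold millions of points, of which a user wants only one. Suppose that Bob is looking for an apartment and cares about its rent, size and location. He is unlikely to know how much weight he gives to each attribute, but he can say which of two apartments he prefers. An *interactive query* [3, 4, 5] asks one such question per *round* and then returns a short list.

Bob's answers may be wrong. If he has misread a listing, repeating the question will repeat the mistake, and the error is called *persistent*. Chen and Wong [1] handle such errors by keeping every utility vector that contradicts at most $k$ answers. They stop when the vectors kept have at most $l$ best points between them. Their main theorem states that the algorithm *FC* stops in $O(l/\theta+n)$ expected rounds when $k=\lfloor(l-1)/2\rfloor$ and $l=O(\sqrt n)$.

The term $n$ is a serious cost, because a person answers every question. It is necessary on the lower-bound dataset of [1], but that dataset has $n$ attributes, whereas the experiments in [1] have at most seven. This leaves open how the number of rounds depends on $n$ when the dimension is small. We prove that it need not depend on $n$ at all.

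**Contributions.** Firstly, we give an algorithm whose expected number of rounds is independent of $n$, linear in $1/\theta$ and polynomial in $d$ (Theorem 2). It makes no assumption on the distribution or precision of the data. Secondly, we prove a lower bound in dimension three with the same leading term $k/\theta$ (Theorem 1). Thirdly, we remove the condition $l=O(\sqrt n)$ from the dimension-free bound of [1] (Theorem 3). Lastly, we raise the number of errors that a list of size $l$ tolerates to $l-2$, which is the largest possible (Lemma 1). Table 1 compares the bounds.

| Setting | Chen and Wong [1] | This paper |
|---|---|---|
| Errors tolerated | $\lfloor(l-1)/2\rfloor$ | any $k\le l-2$ |
| Fixed $d\ge3$ | $O(l/\theta+n)$ if $l=O(\sqrt n)$ | $\Theta((k+1)\min\{n,1/\theta\})$ |
| Fixed $d\ge 3$, with $k,\theta n\to\infty$ | as above | $(1+o(1))\,k/\theta$ |
| Unrestricted $d$ | as above | $\Theta(n+k\min\{n,1/\theta\})$ |

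Table 1: Error tolerance and expected rounds, for $n\ge2l$

Like the theorem they improve, these results concern the time needed to meet the stopping condition. The output has the same guarantee as in [1]: it contains the best point if at most $k$ answers were wrong. We do not claim a high success probability on every dataset, and Theorem 4 shows that this stopping condition cannot provide one. We also make no claim about processing time and report no experiments.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the lower bound and the main algorithm. Section 5 gives two simpler algorithms for high dimension and very small error rates. Section 6 concludes. Complete proofs are in the Appendix.

## 2 RELATED WORK

Interactive queries with reliable answers are studied in [3, 4, 5], and errors that repetition can remove are treated in [2]. The closest work is [1], from which we take the model, the confidence regions and the stopping condition. We also take from it the idea of first collecting $k$ contradictions and then discarding points. We know of no later improvement of its bound.

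When comparisons can be repeated, finding a maximum against $k$ lies takes $(k+1)n-1$ comparisons [6]. Independent random errors are treated in [9, 10]. For persistent random errors there are algorithms for maximum finding [11] and approximate sorting [12]. All of these use at least linearly many comparisons and do not use the dimension of the data. Our count of losses in Theorem 3 follows [6], and Lemma 2 is a form of the weight argument in [7, 8]. Kane et al. [13] gave a linear lower bound for classification with comparisons in $\mathbb R^3$. Our three-dimensional dataset is in the spirit of theirs.

Our main lemma is related to teaching. Hu et al. [15], building on a line of work begun by Kuhlmann [14], showed that every finite class of VC dimension $d$ has a member that is identified by $O(d^2)$ labels. Waiting for the user to give those labels in succession costs $\theta^{-O(d^2)}$ rounds. We borrow their idea of choosing an extremal restriction and improving it by an exchange. We apply it to trees of questions, using the small bases given by Helly's theorem, as in generalized linear programming [17]. This is what makes our bound linear in $1/\theta$.

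## 3 PROBLEM DEFINITION

The input is a set $D$ of $n$ distinct points in $[0,1]^d$, where $d\ge2$. The utility of $p$ is $u\cdot p$, for a vector $u$ in $U=\{u: u[i]>0,\ \sum_i u[i]=1\}$. A vector is *generic* if it gives distinct utilities to all points. It then defines a ranking of $D$ and a best point. The user has an unknown generic vector.

In each round the user compares two points. Errors are persistent, so no pair is asked twice. Different pairs are answered wrongly independently, each with probability $\theta\in(0,1/4]$. Our upper bounds also hold for pair-dependent rates in $[\theta,1/2]$, so a rate between $1/4$ and $1/2$ is covered by taking $\theta=1/4$. We mostly use the following property, which says that the answers form a Santha–Vazirani source [16].

> $(*)$ Given the past, each of the two answers to a new question has probability at least $\theta$.

In [1], $\theta$ is called an upper bound on the error rate, but the analysis of *FC* uses it as the actual rate. Some such assumption is necessary: by Theorem 1, a user who never errs can force $(k+1)(n-l)$ rounds. Theorem 3(1) covers the case in which only an upper bound is known.

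The *confidence region* $R^i$ is the set of generic vectors that contradict at most $i$ of the answers so far, and $R^{-1}=\emptyset$. A *survivor* is a point that is best for some vector in $R^k$. The survivors are exactly the points whose partitions overlap $R^k$ in [1], because the sets used there are relatively open.

**Stopping Condition.** The interaction ends when there are at most $l$ survivors, and these are returned. An algorithm is *valid* if it always meets this condition with $R^k\ne\emptyset$. The lower bound of [1] imposes the same requirement.

**Problem 1.** *Given $D$, $\theta$, a return size $1\le l<n$ and an integer $0\le k\le\max\{l-2,0\}$, find a valid algorithm that minimizes the expected number of rounds.*

This range of $k$ includes $\lfloor(l-1)/2\rfloor$. The *round complexity* is the optimum for the worst dataset and user. We write $\lambda=\ln\frac{1-\theta}{\theta}$ and note that $\lambda\ge\max\{1,\frac12\ln\frac1\theta\}$. Hidden constants are absolute unless $d$ is said to be fixed.

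## 4 THE *SWEEPCUT* ALGORITHM

Section 4.1 sets up the geometry. Section 4.2 gives facts common to all our algorithms, together with the lower bound. Section 4.3 presents *SC* (*SweepCut*).

### 4.1 Preliminaries

A pair $p,q\in D$ defines the set $\{u:u\cdot p=u\cdot q\}$ in the $(d-1)$-dimensional affine hull of $U$. By a *hyperplane* we mean such a set that meets $U$. Its two open halfspaces are its *sides*, and $s^-$ denotes the side opposite to $s$.

A *region* is a nonempty intersection of $U$ with some sides. A hyperplane *crosses* a region if the region meets both of its sides. A *cell* is a region that no hyperplane crosses. All vectors in a cell give the same ranking.

We use two standard facts [18].

- Any $m$ pairs can be ordered by generic vectors in at most $\sum_{i<d}\binom mi\le(m+1)^{d-1}$ ways. Hence $m\ge2$ points have at most $m^{2d-2}$ rankings.
- (Helly's theorem.) If finitely many convex sets in $\mathbb R^{d-1}$ have empty intersection, then some $d$ or fewer of them have empty intersection.

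**Definition 1.** *The **cutting game** starts from a region $K$. In each round the player asks a hyperplane that crosses the current region. One side is answered, by any rule satisfying $(*)$, and the region is intersected with that side. The game ends at a cell.*

Define $v(K)=0$ if $K$ is a cell. Otherwise let
$$v(K)=1+\min_s\ \max_{\pi\in[\theta,1-\theta]}\big(\pi\,v(K\cap s)+(1-\pi)\,v(K\cap s^-)\big),$$
where $s$ ranges over the sides of the hyperplanes crossing $K$. By induction, always asking a minimizer ends the game in at most $v(K)$ expected rounds.

### 4.2 Algorithm Framework

We first bound the number of survivors. The corresponding bound in [1] is $2k+1$.

**Lemma 1.** *If every pair of survivors has been asked, there are at most $k+2$ survivors, and at most one if $k=0$. The bound $k+2$ is attained for every $k\ge1$.*

*Proof sketch.* Take a vector whose best point is the survivor with the fewest wins. It contradicts all losses of that survivor and all wins of its own last survivor. □

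A *survivor round* asks a new pair of survivors. By Lemma 1, such a pair exists until the stopping condition holds. A survivor round keeps $R^k$ nonempty, because the winner remains a survivor. If $R^{k-1}=\emptyset$, it also discards the loser.

**Lemma 2.** *Fix a finite set of unasked questions and $N$ ways of answering all of them. Suppose that a procedure asks only these questions, and that when it ends, one of the $N$ ways always contradicts at most $j$ of the answers it received. Under $(*)$, its expected length is at most $(j+\lambda^{-1}\ln N)/\theta$.*

*Proof sketch.* Multiply the weight of a way by $e^{-\lambda}$ at each contradiction. The logarithm of the total weight falls by at least $\theta\lambda$ per round in expectation. □

Taking the rankings of $D$ as the ways gives a first improvement.

**Corollary 1.** *Every valid algorithm stops within $(k+2d\lambda^{-1}\ln n)/\theta$ expected rounds.*

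Next we give the lower bound.

**Theorem 1.** *Let $d\ge3$ and $n>l$. There are a dataset of $n$ points, each of which is best for some vector, and a user vector with the following property. If every error rate is at most $\theta\ge0$, then every algorithm needs at least*
$$\frac{(k+1)(n-l)}{1+\theta(n-l)}$$
*expected rounds to meet the stopping condition. For $d=n$, there is also a dataset on which every valid algorithm needs $n-l$ rounds.*

*Proof sketch.* We construct points in $\mathbb R^3$ such that any one of them can be moved to the top without reordering the others. Discarding it then requires $k+1$ errors or comparisons with better points. The last statement is the linear term of [1]. □

### 4.3 The *SC* Algorithm

The following lemma is the core of the paper. It shows that a cell can be isolated in a time that does not depend on the number of hyperplanes.

**Lemma 3.** *Every region $K$ has $v(K)=O(d^4\log d/\theta)$.*

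*Proof sketch.* A sweep asks questions until it obtains one of several desired answers, which takes at most $1/\theta$ expected rounds. We score a tree of sweeps by a convex program over its desired answers. If $v(K)$ were large, we could stack $d$ optimal trees and still raise the score. By Helly's theorem, each final score depends on at most $d-1$ answers. One of the trees can therefore be replaced by a better one, which is a contradiction. □

Lemma 3 concerns convex sets, while $R^k$ is usually not convex. When $R^{k-1}=\emptyset$, define a *piece* to be a component of $U$, cut along the asked hyperplanes, on which exactly $k$ answers are contradicted. Then $R^k$ consists of the generic vectors in the pieces. Each later answer intersects every piece with the answered side, so the number of pieces never grows. The next lemma lets us keep this number small.

**Lemma 4.** *For $m\ge2$, every set $S$ of $m^2$ points has a subset $Q$ of $m$ points such that no ranking of $S$ contains $4d$ consecutive points of $Q$.*

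*Proof sketch.* A random subset works, by a union bound over the rankings. □

Let $m=\lceil(8(k+d)/\theta)^2\rceil$. If $n\le m^2$, *SC* uses only survivor rounds. Otherwise it fixes a point $p$, a set $S$ of $m^2$ other points, and a subset $Q$ as in Lemma 4. It runs the following stages and halts as soon as the stopping condition holds.

- **Stage 1.** Ask all pairs in a fixed order that begins with the $m$ pairs $\{p,q\}$, $q\in Q$. End the stage as soon as $R^{k-1}=\emptyset$.
- **Stage 2.** Skip this stage if Stage 1 took more than $m$ rounds. Otherwise, while two vectors of $R^k$ disagree on an unasked pair in $S\cup\{p\}$, ask that pair.
- **Stage 3.** While some piece is not a cell, play the cutting game optimally on that piece.
- **Stage 4.** Perform survivor rounds.

**Theorem 2.** *For every instance of Problem 1, SC is valid, and its expected number of rounds is at most*
$$\frac{k+O\big(d\log(k+2)+d^5\log d\big)}{\theta}.$$

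*Proof sketch.* Lemma 2 bounds Stages 1 and 2. After them, the vectors of $R^k$ differ on $S\cup\{p\}$ only in the position of $p$ within a run of points of $Q$. So at most $4d$ pieces remain, and Lemma 3 applies to each. A Stage 1 longer than $m$ rounds is too unlikely to affect the bound. □

Combining Theorems 1 and 2 gives the leading constant.

**Corollary 2.** *For fixed $d\ge3$, if $k\to\infty$ and $\theta(n-l)\to\infty$, the round complexity is $(1+o(1))k/\theta$, and SC attains it.*

## 5 THE *SURVIVOR-PAIR* AND *TRIANGLE* ALGORITHMS

When $d$ is large or $\theta$ is below $1/n$, simpler algorithms have better bounds. *SP* (*Survivor-Pair*) uses only survivor rounds. *TR* (*Triangle*) first asks the pairs of $\lfloor n/3\rfloor^2$ edge-disjoint triangles, one triangle after another. It switches to *SP* when $R^{k-1}=\emptyset$ or the triangles run out. Thus *TR* is *FC* with a different choice of cycles.

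**Theorem 3.** *Both algorithms are valid in every dimension.*

1. *SP takes at most $(k+1)n-l$ rounds, whatever the answers are.*
2. *TR takes at most $24k/\theta+n-l$ expected rounds.*

*Proof sketch.* Under *SP*, no point loses more than $k+1$ times. Under *TR*, each triangle is cyclic with probability at least $\theta/2$, and $k$ cyclic triangles make $R^{k-1}$ empty. □

The first bound of Theorem 1 is at least $\frac12(k+1)\min\{n-l,1/\theta\}$. Theorems 1–3 therefore give the following.

**Corollary 3.** *Let $n\ge2l$. The round complexity is $\Theta((k+1)\min\{n,1/\theta\})$ for each fixed $d\ge3$. It is $\Theta(n+k\min\{n,1/\theta\})$ when $d$ is unrestricted.*

In particular, the lower bound $\Omega(l/\theta+n)$ stated in [1] needs the condition $\theta=\Omega(1/n)$.

Lastly, we state what the stopping condition says about accuracy. The statement applies equally to *FC* and to our algorithms.

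**Theorem 4.** *Every valid algorithm returns the best point whenever at most $k$ answers are wrong. However, there is a three-dimensional dataset on which every valid algorithm, for some user with error rate $\theta$, returns the best point with probability $O((l+\log n)/(\theta n))$.*

*Proof sketch.* By Corollary 1, few points are displayed. On the dataset of Theorem 1, any point that was not displayed could be the best one. □

## 6 CONCLUSION

The stopping condition of Chen and Wong can be met in a number of rounds that does not depend on the size of the database. In fixed dimension $d\ge3$, the leading term $k/\theta$ is optimal. We have not determined the right dependence on $d$, and $d^5\log d$ is unlikely to be tight. It is also open whether the questions of Stage 3 can be chosen efficiently.

## A RELATED PROOFS

### A.1 Proof of Lemma 1

If $k=0$, a survivor has no loss, so two survivors cannot have been compared.

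In general, let $A$ be the set of survivors, with $|A|\ge2$, and count wins and losses within $A$. Let $p$ have the fewest wins, say $a$. Choose $u\in R^k$ with best point $p$, and let $q$ be the last point of $A$ under $u$. The vector $u$ contradicts the $|A|-1-a$ losses of $p$. It also contradicts all wins of $q$, of which there are at least $a$. Only the pair $\{p,q\}$ can be counted twice. Hence $k\ge|A|-2$.

For tightness, take the $k+2$ unit vectors in dimension $k+2$, which admit every ranking. Let the answers be transitive, except that the last three points form a cycle. Each of these three can be ranked first with $k$ contradictions. The point in position $i\le k-1$ can be ranked first with $i$ contradictions. So all $k+2$ points survive. □

### A.2 Proof of Lemma 2

Let $\Phi_t$ be the sum of $e^{-\lambda c}$ over the $N$ ways, where $c$ is the number of the first $t$ answers that the way contradicts. The two possible values of $\Phi_{t+1}/\Phi_t$ sum to $1+e^{-\lambda}=1/(1-\theta)$. Write them as $a/(1-\theta)$ and $(1-a)/(1-\theta)$. They occur with conditional probabilities $\pi$ and $1-\pi$, where $\pi\in[\theta,1-\theta]$.

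Let $H$ be the binary entropy in nats. Then
$$\pi\ln a+(1-\pi)\ln(1-a)-\ln(1-\theta)\le-H(\pi)-\ln(1-\theta)\le-H(\theta)-\ln(1-\theta)=-\theta\lambda.$$
So $\ln\Phi_t+\theta\lambda t$ is a supermartingale up to the length $T$ of the procedure, which is bounded. Since $\Phi_0=N$ and $\Phi_T\ge e^{-\lambda j}$, we get $\theta\lambda\,\mathbb E T\le\ln N+\lambda j$. □

### A.3 Proof of Theorem 1

For $1\le i\le n$ and $1\le j\le n+1$, let
$$p_i=8^i(-i^2,\ i,\ -1),\qquad u_j=(2,\ 4j,\ 2j^2-1).$$
Then $u_j\cdot p_i=-8^if(i-j)$, where $f(z)=2z^2-1$. This utility is positive if $i=j$ and negative otherwise. For consecutive nonzero integers $z,z+1$ we have $f(z)\le7f(z+1)$, and also $f(-1)=f(1)$. Thus the utility decreases strictly in $i$ over $i\ne j$.

It follows that $u_{n+1}$ gives the ranking $p_1,\dots,p_n$. For $j\le n$, the vector $u_j$ moves $p_j$ to the front and leaves the other points in order. These rankings are preserved when we normalize the positive vectors $u_j$, and when we translate and scale the points into $[0,1]^3$. For $d>3$, repeat the last coordinate and split its weight.

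Let the user's vector be $u_{n+1}$. Let $T$ be the number of rounds and $X$ the number of wrong answers, so that $\mathbb EX\le\theta\,\mathbb ET$. Let $t_j$ count the questions in which $p_j$ is the truly worse point, so that $\sum_jt_j=T$. The vector $u_j$ contradicts at most $X+t_j$ answers. Hence $X+t_j\ge k+1$ whenever $p_j$ is not a survivor. Summing over $n-l$ such points gives
$$(n-l)X+T\ge(k+1)(n-l).$$
Taking expectations proves the first statement.

For $d=n$, use the unit vectors, as in [1]. After fewer than $n-l$ rounds, the graph of asked pairs has more than $l$ components. Take a ranking from $R^k\neq\emptyset$. Moving any one component to the front changes the order of no asked pair. So every component contains a survivor, and the stopping condition fails. □

### A.4 Proof of Lemma 3

Throughout this proof, the answers follow the rule that picks a maximizing $\pi$ in the definition of $v$, for whichever hyperplane is asked. Then the number of rounds plus the value of the current region is a submartingale. Consequently, any strategy that starts at $Z$ and stops after $T$ rounds in a region $Z_T$ satisfies
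$$v(Z)\le\mathbb E\,[T+v(Z_T)].\tag{1}$$

**Step 1: Walks and sweeps.** Let $y$ be a generic vector in a region $Z$. Let $G$ be a set of hyperplanes, at least one of which crosses $Z$.

> **(W)** There are $g\in G$ and a generic $y'\in Z$ such that $g$ is the only member of $G$ separating $y$ from $y'$.

To see this, join $y$ to a point of $Z$ beyond a hyperplane of $G$, by a segment that avoids all pairwise intersections of hyperplanes. Take $y'$ just past the first member of $G$ on this segment.

The *walk on $G$ from $y$* repeats the following while some member of $G$ crosses the current region. It asks the hyperplane $g$ given by (W), and continues from whichever of $y,y'$ remains in the region. When it ends, the region lies on the original $y$'s side of every member of $G$ that was not asked. By Lemma 2 with $j=0$, its expected length is at most $d\ln(|G|+1)/(\theta\lambda)$.

A *sweep* in $Z$ is a nonempty sequence of sides $s_1,\dots,s_w$ such that, for each $j$, the hyperplane of $s_j$ crosses $Z\cap s_1^-\cap\dots\cap s_{j-1}^-$. Its $j$-th *outcome* is the region $Z\cap s_1^-\cap\dots\cap s_{j-1}^-\cap s_j$.

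> **(S)** If every member of a nonempty set $G$ crosses $Z$, then their sides not containing $y$ can be ordered to form a sweep in $Z$.

Indeed, put the hyperplane given by (W) last, and order the others by induction.

**Step 2: Sweep trees.** A *tree in $Z$* is either a single leaf with region $Z$, or a root carrying a sweep in $Z$. In the second case, the $j$-th edge is labeled $s_j$ and leads to a tree in the $j$-th outcome. A tree has *width* $w$ if every internal node has $w$ children.

For a leaf $x$, let $F(x)$ be the set of labels on its path. An edge is *skipped* by $x$ if it precedes an edge of this path at the same node. The region of $x$ is the intersection of $Z$, the sides in $F(x)$, and the opposites of the labels of the skipped edges.

A tree in $Z$ is also a tree in every larger region. Therefore each of the following operations produces a tree:

- deleting some, but not all, children of a node;
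- *bypassing* a node, that is, replacing its subtree by the subtree of one child;
- attaching at a leaf a tree in a subregion of that leaf's region.

The first two operations can only enlarge the regions of the remaining leaves. We also use a pigeonhole principle.

> **(P)** If the leaves have $\chi$ colors, we can delete children so that all remaining leaves have one color and every remaining internal node keeps at least a $1/\chi$ fraction of its children.

To prove this, work upward, giving each node a most frequent color among its children and deleting its other children.

To *play* a tree, ask the hyperplanes of the root's sweep in order until some $s_j$ is answered, and continue at child $j$. By $(*)$, each node costs at most $1/\theta$ expected rounds. A sweep of length $w$ runs out with probability at most $(1-\theta)^w\le1/(\theta w)$.

**Step 3: Parameters.** Let $\Gamma$ be the least power of two that is at least $(2d)^{cd}/\theta^2$, where $c\ge1$ is an absolute constant. Put
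$$W=\Gamma^{d+1},\qquad r=\frac{d\ln(3dW)}{\theta\lambda},\qquad \chi=(d^2+2)^d.$$
Let $\gamma$ be the least power of two greater than $2^{d+4}dr$.

Since $W\ge1/\theta$, we have $r\ge d/\theta$. Also $\gamma\chi\le(2d)^{O(d)}\theta^{-1}\ln\Gamma$, where the hidden constant does not depend on $c$. Because $\ln\Gamma\le\sqrt\Gamma$ and $\sqrt\Gamma\ge(2d)^{cd/2}/\theta$, we can fix $c$ so that
$$\gamma\chi\le\Gamma.\tag{2}$$
Finally, $\ln\Gamma=O(d\log d+\log(1/\theta))$, which gives $r=O(d^3\log d/\theta)$.

In Steps 4 and 5, $\mathcal K$ is any nonempty family of regions that is closed under taking subregions. We set
$$M=\max_{Z\in\mathcal K}v(Z),\qquad\Delta=2r+\frac M{2d}.$$

**Step 4: Wide trees have many hard leaves.**

**Claim A.** *Let $Z\in\mathcal K$ and $w\in\{\Gamma,\Gamma^2,\dots,\Gamma^d\}$. Take a tree in $Z$ of width $w$ and depth at most $d$. By deleting children, we can obtain a tree of width $w/\gamma$ in which the region of every leaf contains a region $Z'$ with $v(Z')\ge v(Z)-\Delta$.*

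*Proof.* This is trivial if $v(Z)\le\Delta$, so assume $v(Z)>\Delta$. Call a leaf $x$ of the given tree *marked* if there is a region $Z_x\subseteq Z\cap\bigcap F(x)$ such that

- $v(Z_x)\ge v(Z)-\Delta$, and
- $Z_x$ lies opposite to the labels of all but at most $4dr$ of the edges skipped by $x$.

Fix one $Z_x$ for each marked leaf, and call the excepted edges the *exceptions* of $x$. By (P), there is a subtree of width $w/2$ whose leaves are all marked or all unmarked.

Suppose that they are all unmarked. Play this subtree, and stop if a sweep runs out. This happens with probability at most $2d/(\theta w)\le1/(4d)$, because $w\ge\gamma>8d^2/\theta$. If the play reaches a leaf $x$, the current region contains the region of $x$ in the original tree. Choose a generic $y$ in the latter region. Walk from $y$ on the at most $dw$ hyperplanes of the edges skipped by $x$ in the original tree.

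The walk has expected length at most $r$. By Markov's inequality, it exceeds $4dr$ rounds with probability at most $1/(4d)$. If it does not exceed this length, its final region meets all the conditions on $Z_x$ other than the one on $v$. As $x$ is unmarked, the value of that region is less than $v(Z)-\Delta$.

In all other cases, which have total probability at most $1/(2d)$, the final value is at most $M$. Now (1) gives the contradiction
$$v(Z)<\frac d\theta+r+\big(v(Z)-\Delta\big)+\frac M{2d}\le v(Z).$$

So all leaves of the subtree are marked. Independently at each of its internal nodes, keep a uniformly random set of $2w/\gamma$ of the $w/2$ children. Call a remaining leaf *spoiled* if one of its exceptions is kept. Descend from the root by choosing a uniformly random kept child at each step. Conditional on the leaf reached, any given edge skipped by it is kept with probability at most
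$$\frac{2w/\gamma-1}{w/2-1}\le\frac4\gamma.$$
The leaf reached is therefore spoiled with probability at most $16dr/\gamma<2^{-d}$. Fix a choice of kept children for which this probability is below $2^{-d}$.

By (P), the resulting tree has a subtree of width $w/\gamma$ whose leaves are all spoiled or all unspoiled. The random descent stays in this subtree with probability at least $2^{-d}$, so its leaves are unspoiled. For each such leaf $x$, all exceptions have been deleted, and hence its region contains $Z_x$. □

**Step 5: The exchange argument.**

**Claim B.** *Let $K\in\mathcal K$ have $v(K)=M$. There are a region $Z\subseteq K$ with $v(Z)\ge M/2-2dr$ and a vector $z\in K$ with the following property. For every generic $y\in Z$, fewer than $W$ of the hyperplanes crossing $Z$ fail to strictly separate $y$ from $z$.*

*Proof.* Choose one representative vector in each cell of $K$. Let $\widehat K\subseteq K$ be their convex hull. For a side $s$, let $\widehat s\subseteq s$ be the convex hull of the representatives in $s$. For a set $F$ of sides with $K\cap\bigcap F\ne\emptyset$, define
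$$\operatorname{val}(F)=\min\Big\{\|u\|^2:\ u\in\widehat K\cap\bigcap_{s\in F}\widehat s\Big\}.$$
The feasible set is compact and convex, and it contains a representative. So the minimum is attained at a unique vector $z(F)\in K$. We use three properties.

- **(a)** Adding sides does not decrease $\operatorname{val}$.
- **(b)** Adding a side that does not contain $z(F)$ strictly increases $\operatorname{val}$. This follows from uniqueness of the minimizer.
- **(c)** Some $B\subseteq F$ with $|B|\le d-1$ has $\operatorname{val}(B)=\operatorname{val}(F)$. We call it a *basis*.

For (c), apply Helly's theorem to the convex set $\{u\in\widehat K:\|u\|^2<\operatorname{val}(F)\}$ together with the sets $\widehat s$, $s\in F$. A subfamily with empty intersection must include the first set, because the others have a common point.

We now build a tree in $d$ phases. A *state* is a pair $(Z,F)$ with $Z\subseteq K\cap\bigcap F$, and the first state is $(K,\emptyset)$. In phase $i$, do the following at each current state $(Z,F)$.

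1. Among all trees in $Z$ of width $\Gamma^i$ and depth at most $d$, choose one that maximizes $\min_x\operatorname{val}(F\cup F(x))$, where $x$ ranges over its leaves. There are finitely many such trees, and the single leaf is one of them.
2. Apply Claim A to this tree and attach the result at the node of the state.
3. At each remaining leaf $x$, create the state $(Z',F\cup F(x))$, where $Z'$ is the region given by Claim A.

After $d$ phases, every state $(Z,F)$ has $v(Z)\ge M-d\Delta=M/2-2dr$.

Suppose that the claim fails for $Z$ and $z(F)$ at every such state. Then there are a generic $y\in Z$ and $W$ hyperplanes crossing $Z$ whose sides opposite to $y$ do not contain $z(F)$. By (S), these sides form a sweep in $Z$. Attach it as a *final sweep*. In the completed tree, the part below any state $(Z,F)$ is a tree in $Z$.

Give each internal node a *level*. For a node built in a phase, this is the phase together with its depth within that phase. For a final sweep it is the symbol "final". There are at most $d^2+1$ levels. For each leaf $x$, choose a basis $B(x)$ of the set of all labels on its path. Color $x$ by the set of levels at which the members of $B(x)$ occur. There are at most $\chi$ colors.

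By (P), pass to a subtree in which all leaves have the same color $I$. Since $|I|\le d-1$, some phase $i$ has no level in $I$.

Follow any root-to-leaf path in this subtree. Let $(Z,F)$ and $(Z',F')$ be its states before and after phase $i$. Let $b$ be the maximum attained in item 1 at $(Z,F)$. Then $\operatorname{val}(F')\ge b$.

The part of the subtree below $(Z',F')$ is a tree in $Z'$, and hence in $Z$. By (2), each of its internal nodes has at least $\Gamma^{i+1}/(\gamma\chi)\ge\Gamma^i$ children. Bypass all of its nodes whose level is not in $I$, and delete children until the width is $\Gamma^i$. The result is a tree in $Z$ of depth at most $d-1$, so it was a candidate in item 1.

Let $x$ be any of its leaves, and let $F^*(x)$ be the set of labels on the new path to $x$. The basis $B(x)$ uses no side from phase $i$ and none from a bypassed node. Thus $B(x)\subseteq F\cup F^*(x)$, and
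$$\operatorname{val}(F\cup F^*(x))\ge\operatorname{val}(B(x))>\operatorname{val}(F')\ge b.$$
The strict inequality holds because the full path to $x$ contains $F'$, and its final sweep strictly increases the value by (b). This holds for every leaf, which contradicts the maximality of $b$. □

**Step 6: Conclusion.** Call a region *narrow* if any two of its generic vectors are separated by fewer than $2W$ hyperplanes. Cells are narrow, and so are subregions of narrow regions. Let $M_1$ be the maximum of $v$ over all regions, and $M_2$ its maximum over narrow regions.

Apply Claim B to the family of all regions. A hyperplane that separates two generic vectors of the resulting region $Z$ crosses $Z$. It also fails to strictly separate at least one of the two from $z$. So $Z$ is narrow, and
$$M_1/2-2dr\le M_2.$$

Next, apply Claim B to the family of narrow regions, and fix a generic $y$ in the resulting region $Z$. Every hyperplane that strictly separates $y$ from $z$ also separates $y$ from a generic vector of $K$ sufficiently close to $z$. Since $K$ is narrow, there are fewer than $2W$ such hyperplanes. Hence fewer than $3W$ hyperplanes cross $Z$. Walking on them reaches a cell in at most $r$ expected rounds. By (1), $v(Z)\le r$, and so
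$$M_2/2-2dr\le r.$$

Since $d\ge2$, these inequalities give $M_2\le5dr$ and $M_1\le14dr=O(d^4\log d/\theta)$. □

### A.5 Proof of Lemma 4

Choose $Q$ uniformly among the $m$-subsets of $S$. A fixed set of $4d$ points lies in $Q$ with probability at most $m^{-4d}$. There are at most $m^{4d-4}$ rankings of $S$, and each has at most $m^2$ blocks of $4d$ consecutive points. So $Q$ fails with probability at most $m^{-2}<1$. □

### A.6 Proof of Theorem 2

The bounds on $\lambda$ give $\lambda^{-1}\ln(m+1)=O(\log(k+d))$. If $n\le m^2$, the theorem follows from Corollary 1. Assume from now on that $n>m^2$.

*Validity.* Before each question of Stage 1 we have $R^{k-1}\ne\emptyset$, so $R^k\ne\emptyset$ after it. By Lemma 1, this stage cannot run out of pairs before the algorithm stops. In Stages 2–4, either answer agrees with some vector of $R^k$. A hyperplane that crosses a piece has not been asked, so Stage 3 uses only new pairs and $(*)$ applies to it.

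*Stage 1.* Let $t$ be its length. Applying Lemma 2 to the first $m$ pairs gives
$$\mathbb E\min\{t,m\}\le\frac{k+d\lambda^{-1}\ln(m+1)}\theta.\tag{3}$$

Now let $j>m$. If $t\ge j$, one of at most $(j+1)^d$ ways of ordering the first $j$ pairs contradicts at most $k$ of their answers. For a fixed way, the number $X$ of contradictions has $\mathbb E\,2^{-X}\le(1-\theta/2)^j$. So $\Pr(X\le k)\le2^ke^{-\theta j/2}$.

Using $\theta j/2\ge4(k+d)\sqrt j$ and $\ln(j+1)\le\sqrt j$, we obtain
$$\mathbb E\big[(t+1)^d\,\mathbf 1_{t>m}\big]\le\sum_{j>m}(j+1)^{2d}\,2^ke^{-\theta j/2}\le\sum_{j>m}e^{-2d\sqrt j}\le\sum_{j>m}(j+1)^{-4}\le1.\tag{4}$$
In particular, $\mathbb Et$ exceeds the right side of (3) by at most $1$.

*Stage 2.* Since $R^{k-1}=\emptyset$, every vector that remains in $R^k$ agrees with all answers of this stage. Apply Lemma 2 with $j=0$ to the rankings of $S\cup\{p\}$. The expected length of the stage is at most $2d\ln(m^2+1)/(\theta\lambda)$.

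*The number of pieces.* Let $J$ be the number of pieces when Stage 3 starts, with $J=0$ if the algorithm has already stopped.

Suppose that $t\le m$. After Stage 2, the vectors of $R^k$ agree on all pairs in $S\cup\{p\}$, except possibly the pairs $\{p,q\}$ with $q\in Q$. They therefore rank $S$ in the same way and place $p$ in the same gap of $S\setminus Q$. By Lemma 4, that gap contains fewer than $4d$ points of $Q$. So they give at most $4d$ rankings of $S\cup\{p\}$. All asked pairs lie in this set, and hence $J\le4d$.

If $t>m$, then $J\le(t+1)^d$. By (4), $\mathbb EJ\le4d+1$.

*Stages 3 and 4.* Each game turns one piece into a cell, and a cell later either stays unchanged or disappears. So Stage 3 plays at most $J$ games. By Lemma 3, each has conditional expected length $O(d^4\log d/\theta)$. At most $J$ survivors then remain, and each round of Stage 4 discards at least one. The two stages take $O(d^5\log d/\theta)$ expected rounds in total.

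Adding the stages gives $\big(k+O(d\log(k+d)+d^5\log d)\big)/\theta$. The theorem follows because $\log(k+d)\le\log(k+2)+\log d$. □

### A.7 Proof of Theorem 3

Validity follows as in Section A.6.

(1) A survivor has at most $k$ losses. *SP* displays only survivors, so no point has more than $k+1$ losses. Before the last of its $T$ rounds there are at least $l+1$ survivors. Counting losses at that time gives $T-1\le(k+1)n-(l+1)$.

(2) If $k=0$, *TR* is *SP* and (1) applies. Otherwise $n\ge4$. Let $h=\lfloor n/3\rfloor$, and name $3h$ of the points $a_i,b_i,c_i$ for $i\in\mathbb Z_h$. The $h^2$ triangles $\{a_i,b_j,c_{i+j}\}$ share no pair.

A triangle is cyclic if only the comparison of its best and worst points is wrong. It is also cyclic if only the other two comparisons are wrong. Let $\theta_1$ be the error rate of the first comparison and $\theta_2,\theta_3$ those of the other two, all in $[\theta,1/2]$. The probability of a cycle is
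$$\theta_1(1-\theta_2)(1-\theta_3)+(1-\theta_1)\theta_2\theta_3\ge\theta_1\,\frac{1+(1-2\theta_2)(1-2\theta_3)}2\ge\frac\theta2.$$
These events are independent for different triangles. Every ranking contradicts an answer in each cyclic triangle, so $k$ cyclic triangles make $R^{k-1}$ empty. The number $t$ of rounds spent on triangles therefore satisfies $\mathbb Et\le6k/\theta$.

If $R^{k-1}$ becomes empty, at most $n-l$ survivor rounds follow. If the triangles run out, then $t=3h^2$, and the total number of rounds is at most $\binom{3h+2}2\le10h^2\le4t$. In every case the total is at most $4t+n-l$. □

### A.8 Proof of Theorem 4

If at most $k$ answers are wrong, the user's vector lies in $R^k$, so the best point is a survivor.

For the second statement, use the three-dimensional dataset of Section A.3. Run the algorithm for the users $u_1,\dots,u_{n+1}$ with the same error indicators and the same internal randomness. Let $T$ be its length for $u_{n+1}$.

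The answers of $u_j$ and $u_{n+1}$ differ only on pairs containing $p_j$. If the run for $u_{n+1}$ neither displays nor returns $p_j$, then the run for $u_j$ is identical and misses its best point. At most $2T+l$ points are displayed or returned. Hence the success probabilities for $u_1,\dots,u_n$ sum to at most $l+2\,\mathbb ET$. By Corollary 1, one of them is $O((l+\log n)/(\theta n))$. □
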